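\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{hyperref}

\title{Tropical Extremal Problems with Many Parameters:\\ A Strongly Polynomial Solution in Almost Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\maketitle

\begin{abstract}
We study the minimization of a tropical polynomial in $d$ parameters, subject to a tropical linear inequality whose matrix depends polynomially on these parameters. In conventional terms, this is a linear program that consists of difference constraints with $d$ additional variables. Let the problem have $m$ monomials with arbitrary real coefficients and with integer exponents bounded by $U$. We give a randomized reduction of its exact solution to $(d+\log mU)^{O(1)}$ linear inequalities without parameters. This yields a strongly polynomial algorithm with $(d+\log U)^{O(1)}m^{1+o(1)}$ operations. The bound is almost linear in the size of the problem and, unlike the bounds given by multidimensional parametric search, polynomial in the number of parameters. We apply the result to constrained problems with many criteria and give a numerical example.
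\end{abstract}

\section{Introduction}

Tropical (idempotent) algebra \cite{Baccelli,Butkovic} turns many minimax problems of scheduling, location and decision making into problems about matrices over a semifield. A basic example is the minimization of $\bm{x}^{-}A\bm{x}$ under the constraint $B\bm{x}\leq\bm{x}$. Krivulin \cite{Krivulin2012} solved it by taking the value $\theta$ of the objective function as one more unknown, which leads to the inequality $(\theta^{-1}A\oplus B)\bm{x}\leq\bm{x}$. The unknown $\theta$ is then eliminated by means of an identity for traces.

The same approach handles more general objective functions \cite{Krivulin2015} and problems with two criteria \cite{Krivulin2020}. Its natural scope is the problem
\begin{equation}
\begin{split}
\min\ \varphi(\bm{\theta}),
\\
M(\bm{\theta})\bm{x}\leq\bm{x},
\end{split}
\label{P-main}
\end{equation}
where $\varphi$ and the entries of the $n\times n$ matrix $M$ are tropical polynomials in unknown parameters $\bm{\theta}=(\theta_{1},\ldots,\theta_{d})$, with $m$ monomials in all. When $\bm{\theta}$ is given, the inequality is a shortest path problem with real lengths. After the work in \cite{Fineman,Khanna,Li}, Hair, Li, Li and Zhang \cite{Hair} solved that problem in $m^{1+o(1)}$ operations. The question is how much it costs to find the parameters.

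Existing techniques fall into three groups. Cutting plane methods \cite{Groetschel} solve a number of inequalities that grows with the binary length of the coefficients. The algorithm of Tardos \cite{Tardos} is free of this dependence, but treats \eqref{P-main} as a general linear program and is far from linear time. Finally, there are combinatorial methods. For the spectral radius and the cycle ratio, which involve one parameter, the algorithms in \cite{Karp,Hartmann,Karczmarz} take about $nm$ operations; see \cite{Nishida} for the spectral radius as a function of a parameter. Parametric search \cite{Megiddo} was extended to several parameters by Cohen and Megiddo \cite{Cohen} and by Norton, Plotkin and Tardos \cite{Norton}, whose results are the closest to ours. They allow real exponents, but their bounds are exponential in $d$. All published strongly polynomial bounds that we know exceed the size of the problem by a polynomial factor, even for $d=1$.

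In this paper, we show that \eqref{P-main} can be solved exactly by solving $(d+\log mU)^{O(1)}$ inequalities without parameters, where $U$ bounds the integer exponents. The remaining work is nearly linear in $m$, and nothing depends on the size of the real coefficients. In particular, the problem takes almost linear time whenever $d+\log U=m^{o(1)}$. The result is asymptotic, and we do not try to make the degree of the polynomial small. For $n=1$, problem \eqref{P-main} is an arbitrary linear program, so a similar bound without $U$ would give a strongly polynomial algorithm for linear programming.

The algorithm discards constraints that have a large slack, as in \cite{Tardos}. To discard many at once, it guesses the parameters from a random basis, in the spirit of Clarkson \cite{Clarkson}. The main difficulty is that a basis consists of cycles, and a long random cycle almost surely contains an arc that is about to be discarded. We therefore choose at random only a few nodes and arcs of a cycle, and join them by optimal paths in a subgraph on which the parameters have already been guessed. A logarithmic number of such subgraphs is enough, and each is changed at most $d+2$ times. We use ball growing in directed graphs \cite{Seymour,Bernstein}, exponential shifts \cite{Miller} and their stability under deletions \cite{Forster}, and the perturbation argument of Kalai and Vempala \cite{Kalai}.

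Section~2 fixes the notation and provides auxiliary results. Section~3 treats the minimization of the spectral radius over the parameters. In Section~4, we solve problem \eqref{P-main}, apply the solution to problems with many criteria, and give an example.

\section{Preliminary Results}

\subsection{Idempotent Semifield and Matrix Algebra}

We work in the semifield $\mathbb{R}_{\max,+}$, where $\oplus$ is the maximum, multiplication is the usual addition, $\mathbb{0}=-\infty$ and $\mathbb{1}=0$. A vector is regular if it has no entries $\mathbb{0}$. For a regular column $\bm{x}$, the row with entries $x_{i}^{-1}$ is denoted by $\bm{x}^{-}$. For a matrix $A$ of order $n$, we put
$$
\Tr(A)=\tr A\oplus\cdots\oplus\tr A^{n},
\qquad
A^{\ast}=I\oplus A\oplus\cdots\oplus A^{n-1}.
$$

A tropical polynomial is a finite sum of monomials $c\theta_{1}^{t_{1}}\cdots\theta_{d}^{t_{d}}$ with real $c$ and with integer exponents of either sign. The vectors $\bm{\theta}$ and $\bm{x}$ in \eqref{P-main} are required to be regular.

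\begin{theorem}[\cite{Krivulin2012,Krivulin2015}]\label{T-star}
The inequality $A\bm{x}\leq\bm{x}$ has a regular solution if and only if $\Tr(A)\leq\mathbb{1}$. In this case, its regular solutions are the vectors $A^{\ast}\bm{u}$ with regular $\bm{u}$.
\end{theorem}

From here to the end of Section~3, all formulas are in conventional notation.

\subsection{Linear Inequalities}

Consider a directed graph with $n$ nodes and a set $E$ of $m\geq\max(n,2)$ arcs. Loops and parallel arcs are allowed. Subgraphs contain all nodes and are identified with their sets of arcs. Cycles and paths are directed and simple, whereas walks may repeat nodes and arcs.

A \emph{potential} for weights $w_{e}$ is a real vector $\bm{x}$ such that every arc $e=(u,v)$ has nonnegative \emph{slack} $x_{u}-x_{v}-w_{e}$. This is the inequality of Theorem~\ref{T-star}. The spectral radius $\lambda$ is the largest mean weight of a cycle, and a potential exists if and only if $\lambda\leq0$. Given a potential, heaviest paths are found by Dijkstra's algorithm.

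A \emph{test} is a call to a procedure that, for given weights on a subgraph, returns a potential or reports that there is none. Any such procedure can be used below.

\begin{theorem}[{\cite[Theorem~1.1]{Hair}}]\label{T-Hair}
There is a Las Vegas algorithm for single-source shortest paths in directed graphs with real lengths that runs in time $m^{1+o(1)}$ with high probability.
\end{theorem}

To obtain a test, join a new source to all nodes and run this algorithm with the lengths $-w_{e}$. Answer in the negative if the distances are not produced within the time bound or do not form a potential. Repetition makes the probability of error exponentially small.

\subsection{Model of Computation}

Let $d\geq1$ and $U\geq1$ be integers. We call a quantity \emph{moderate} if it is bounded by a fixed polynomial in $d+\log mU$. Real numbers are added, subtracted, compared, and multiplied or divided by integers of moderate binary length; these are the operations of the semifield. Integers of moderate length are handled in the usual way.

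A procedure is \emph{fast} if, on every input, its expected number of tests is moderate and its expected number of other operations is $m$ times a moderate quantity. A procedure that consists of a moderate expected number of calls to fast procedures is fast.

\begin{theorem}[{\cite[Theorem~6.4.9]{Groetschel}}]\label{T-GLS}
Let a polyhedron in $\mathbb{R}^{D}$ be defined by rational inequalities, each of binary length at most $b$. Suppose that an oracle, given a rational point, confirms that it is in the polyhedron or returns a violated inequality.

Then one can minimize a rational linear function on the polyhedron, or detect emptiness or unboundedness, with a number of steps and calls that is polynomial in $D$, $b$ and the length of the function.
\end{theorem}

\subsection{Estimation of the Spectral Radius}

Bisection approximates the spectral radius once its order of magnitude is known. Because of cancellation, that order cannot be read off the weights. The next lemma finds it.

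\begin{lemma}\label{L-scale}
There is a fast procedure that, for weights $w_{e}$ on a subgraph with spectral radius $\lambda$, finds a number $\delta$ with $0\leq\delta\leq2\max(\lambda,0)$ and a potential for the weights $w_{e}-\delta$. If $\lambda>0$, it also finds a cycle of positive weight.
\end{lemma}
\begin{proof}
A test with the weights $w_{e}-\delta$ decides whether $\delta\geq\lambda$. We may therefore assume that $\lambda>0$. Fix, for the analysis, a cycle $C^{\ast}$ of mean $\lambda$, and put
$$
T=1+\lceil\log_{3/2}3m\rceil,
\quad
b=1+\lceil4T\log_{2}m\rceil,
\quad
J=(4b+2)n,
\quad
Q=3Jn.
$$
Call a number $\gamma$ small if $Q|\gamma|<\lambda$, and large if $|\gamma|\geq Q\lambda$. A list of numbers is classified by sorting and a logarithmic number of tests.

It is enough to find a number that is neither small nor large. Bisection then gives $\lambda\leq\delta\leq(1+1/(2n))\lambda$, together with a potential. The arcs with slack at most $\delta/2$ include $C^{\ast}$, and every cycle among them has positive weight.

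\emph{Phases.} We maintain a subgraph $H\supseteq C^{\ast}$, a set of arcs $S$, a number $0\leq\alpha<\lambda$, and a potential for $w_{e}-\alpha$ on $H\setminus S$. These conditions force $S\neq\emptyset$. Initially $H$ and $S$ are the whole subgraph and $\alpha=0$. Give each arc the length $l_{e}=\alpha-w_{e}$. Shortest walks from or to a node that use arcs of $S$ at most $j$ times are found by $j+1$ runs of Dijkstra's algorithm, and have fewer than $(j+1)n$ arcs.

A phase either finds the required number, or replaces $S$ by a set $S'$ of at most half its size and increases $\alpha$ by less than $2\lambda/Q$. After at most $1+\log_{2}m$ phases of the second kind we would have $S=\emptyset$ and $\alpha<\lambda$. Hence the number is found before that.

A phase consists of $T$ steps, which operate on disjoint sets of nodes called parts. At first, all nodes form one part and $S'=\emptyset$. Let $\vol X=\sum_{v\in X}(1+\deg v)$, with the degrees taken in $E$. A step is as follows.

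\emph{Sampling.} In each part $X$, choose $O(\log m)$ independent roots with probabilities proportional to volume. For each root, let $\pi(u)$ and $\pi'(u)$ be the least lengths of walks from the root to $u$ and from $u$ to the root, which lie in $H$, stay in $X$, and use $S$ at most $2b$ times. List all finite numbers
$$
\gamma(u)=\pi(u)+\pi'(u),
\qquad
\gamma(e)=\pi(u)+l_{e}+\pi'(u'),
$$
where $e=(u,u')$ is an arc of $H$ inside $X$. Classify the joint list for all parts and roots, and suppose that every number is small or large. The numbers are lengths of closed walks with at most $J$ arcs. They are therefore at least $-J\lambda$, and the large ones are positive.

\emph{Deletion.} If there are large numbers, write the least of them as $Q\delta$, so that $\delta\geq\lambda$. Find a potential for $w_{e}-\delta$, and delete from $H$ the arcs with slack above $n\delta$. The cycle $C^{\ast}$ is kept. Every remaining closed walk with at most $J$ arcs has length at most $Jn\delta$.

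\emph{Splitting.} For each part $X$, start with $X'=X$ and repeat the following while $\vol X'>\frac{2}{3}\vol X$. Take $v\in X'$ and work in the subgraph of $H$ induced by $X'$. Consider the ball of nodes that are reached from $v$ with at most $j$ arcs of $S$. Only arcs of $S$ leave it. Take the least $j$ for which their number is at most $1/(4T)$ times the number of arcs of $S$ inside the ball, and denote this ball by $Y^{+}$. Before that, the number inside grows by a factor above $1+1/(4T)$ at each increase of $j$, whence $j\leq b$. Define $Y^{-}$ in the same way with all arcs reversed.

If the ball of smaller volume has volume at most $\frac{2}{3}\vol X$, add its boundary arcs (leaving $Y^{+}$ or entering $Y^{-}$) to $S'$, make it a new part, and remove it from $X'$. Otherwise, add the boundary arcs of both balls to $S'$, call $Y^{+}\cap Y^{-}$ a core, and remove the core from $X'$. Its volume exceeds $\frac{1}{3}\vol X$, which ends the loop. What is left of $X'$ becomes a new part. If the two searches are interleaved, the smaller ball is found in time proportional to its volume, so splitting takes linear time.

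\emph{Analysis.} A step adds at most $|S|/(2T)$ arcs to $S'$ and multiplies the largest volume of a part by at most $2/3$. After $T$ steps, $|S'|\leq|S|/2$, no parts are left, and every cycle of $H\setminus S'$ lies in one core.

Consider a step and a node $v$ of a part $X$. Order the nodes $u\in X$ by the least length, before the deletion, of a round trip $v\to u\to v$ in $X$ that uses $S$ at most $b$ times each way. This order does not depend on the roots. With probability at least $1/2$, in all steps and for all $v$, the shortest initial segment of volume at least $\frac{1}{3}\vol X$ contains a root. Assume that this is so.

Let $v$ produce a core, and take such a root. The round trip from $v$ to this root is no longer than the round trip to some node of the core. Thus the numbers $\gamma(u)$ and $\gamma(e)$ of this root are finite for all nodes and remaining arcs of the core. If a deletion took place, walks through $v$ show that they are at most $2Jn\delta<Q\delta$. In either case they are small. Let $\mu<\lambda/Q$ be the largest absolute value of a small number in the phase. Then, on the core,
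$$
l_{e}+\pi(u)-\pi(u')=\gamma(e)-\gamma(u')\geq-2\mu.
$$
After $\alpha$ is increased by $2\mu$, a test on $H\setminus S'$ therefore returns a potential, which completes the phase. If this test fails, the assumption on the roots was false, and we start again.
\end{proof}

\subsection{Random Partitions and Random Bases}

Let $G$ be a directed graph with $\nu$ nodes and with arc lengths $0$ and $1$. Each node $p$ draws an independent \emph{shift} $\xi_{p}$, exponentially distributed with rate $\beta$. The \emph{score} of $p$ at $v$ is $\xi_{p}-\dist(p,v)$, and the node with the top score is the \emph{center} of $v$. Nodes with the same center form a cluster. We call the result a partition of rate $\beta$. It is found by one run of Dijkstra's algorithm. The following properties are essentially those of \cite{Miller,Forster}.

\begin{lemma}\label{L-partition}
Let $\Phi_{v}(G)$ be the expected top score at $v$. Then the following statements hold:
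\begin{enumerate}
\item Every shortest walk to $v$ from its center stays in the cluster, and its length is at most the largest shift. The largest shift exceeds $R$ with probability at most $\nu\exp(-\beta R)$.
\item The expected number of nodes, other than the center, whose score at $v$ is within $c$ of the top is at most $\exp(\beta c)-1$.
\item We have $0\leq\Phi_{v}(G)\leq(1+\ln\nu)/\beta$. For a subgraph $G'$, the difference $\Phi_{v}(G)-\Phi_{v}(G')$ is at least $\exp(-\beta)$ times the probability that the distance to $v$ from its center in $G$ is greater in $G'$ than in $G$.
\end{enumerate}
\end{lemma}
\begin{proof}
A node that beats the center at a point of a shortest walk also beats it at $v$. The top score lies between $\xi_{v}\geq0$ and the largest shift. This gives the first statement and the bounds on $\Phi_{v}$.

For all real $s$ and $c\geq0$, we have $\Pr(\xi_{p}\geq s-c)\leq\exp(\beta c)\Pr(\xi_{p}\geq s)$. Conditioning on the other shifts and summing over $p$ gives the second statement. In the same way, the probability that $p$ is the center with a lead of at least $1$ is at least $\exp(-\beta)$ times the probability that $p$ is the center. If such a center moves away from $v$, the top score falls by at least $1$.
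\end{proof}

Next, let $\mathcal{F}$ be a set of words of length $r$ over an alphabet of size $\nu$, and assign to each word a vector in a space of dimension at most $D$. Draw an independent exponential variable of rate $1$ for each pair of a position and a symbol. The \emph{priority} $\omega(Z)$ of a word $Z$ is the sum of its $r$ variables. The \emph{random basis} of $\mathcal{F}$ consists of the words whose vector is not in the span of the vectors of the words with higher priority. Let $\Psi(\mathcal{F})$ be its expected total priority, so that $0\leq\Psi(\mathcal{F})\leq Dr(1+\ln\nu)$.

\begin{lemma}\label{L-basis}
For every $\mathcal{F}'\subseteq\mathcal{F}$, it holds that
$$
\Psi(\mathcal{F})-\Psi(\mathcal{F}')
\geq
\frac{1}{3rD}\Pr(\text{the random basis of $\mathcal{F}$ is not contained in $\mathcal{F}'$}).
$$
\end{lemma}
\begin{proof}
The total priority of the basis is the integral over $s>0$ of the rank of the words with priority above $s$. Hence it does not increase when words are removed.

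Let $\mathcal{A}_{Z}$ be the event that $Z$ is in the basis of $\mathcal{F}$. Let $\mathcal{A}'_{Z}\subseteq\mathcal{A}_{Z}$ be the event that $\omega(Z)\geq1/r$ and the vector of $Z$ is not spanned by the other words with priority above $\omega(Z)-1/r$. Add $1/r$ to each variable of $Z$. This raises $\omega(Z)$ by $1$ and any other priority by at most $1-1/r$, so it maps $\mathcal{A}_{Z}$ into $\mathcal{A}'_{Z}$. It multiplies the density by $\exp(-1)$, whence $\Pr\mathcal{A}'_{Z}\geq\Pr\mathcal{A}_{Z}/3$.

If $\mathcal{A}'_{Z}$ occurs for some $Z\notin\mathcal{F}'$, then passing to $\mathcal{F}'$ reduces the integral by at least $1/r$. At most $D$ of these events occur at once. Summation over $Z\in\mathcal{F}\setminus\mathcal{F}'$ completes the proof.
\end{proof}

The exponential variables are used only in comparisons of scores and of priorities. They can be generated digit by digit, and a moderate expected number of digits decides all comparisons below.

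\section{Minimization of the Spectral Radius}

Let every arc have a real number $c_{e}$ and a vector $\bm{t}_{e}\in\mathbb{Z}^{d}$ with entries of absolute value at most $U$. Denote by $\lambda(\bm{y})$ the spectral radius for the weights $c_{e}+\bm{t}_{e}\cdot\bm{y}$. This section proves the following result.

\begin{theorem}\label{T-radius}
There is a fast procedure that computes $\rho^{\ast}=\inf_{\bm{y}\in\mathbb{R}^{d}}\lambda(\bm{y})$.
\end{theorem}

\subsection{Nearly Optimal Arcs}

Put $D=d+1$, $\bm{a}_{e}=(\bm{t}_{e},-1)$ and $\bm{z}=(\bm{y},\rho)$. The task is to minimize $\rho$ subject to
\begin{equation}
s_{e}=x_{u}-x_{v}-c_{e}-\bm{a}_{e}\cdot\bm{z}\geq0,
\qquad
e=(u,v)\in E.
\label{I-slack}
\end{equation}
For a function $f$ on the arcs, write $\bm{a}(f)=\sum_{e}f_{e}\bm{a}_{e}$, and similarly $c(f)$, $s(f)$ and $\bm{t}(f)$. Walks are identified with their incidence vectors. The dual problem is to maximize $c(f)$ on the polytope $\mathcal{P}$ of nonnegative circulations with $\bm{t}(f)=0$ and $\sum_{e}f_{e}=1$. If $\mathcal{P}$ is empty, then $\rho^{\ast}=-\infty$. This case is recognized as in the proof of Lemma~\ref{L-refine}, and we exclude it. Note that
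\begin{equation}
s(f)=\rho-c(f),
\qquad
f\in\mathcal{P}.
\label{E-gap}
\end{equation}

The matrix that defines $\mathcal{P}$ is a totally unimodular matrix with $D$ extra rows. Expansion along these rows bounds its subdeterminants by $\kappa=(mU)^{D}$. Hence the positive coordinates of a vertex of $\mathcal{P}$ are at least $1/\kappa$.

For $\sigma\geq0$, let $E_{\sigma}$ be the union of the supports of the vertices $f$ with $c(f)\geq\rho^{\ast}-\sigma$. These subgraphs form a finite chain. The algorithm does not know the chain; what matters is that the chain does not depend on its random choices. If $s^{\ast}$ are the slacks of an optimal solution of \eqref{I-slack}, then \eqref{E-gap} gives
\begin{equation}
0\leq s^{\ast}_{e}\leq\kappa\sigma,
\qquad
e\in E_{\sigma}.
\label{I-tight}
\end{equation}

A \emph{state} consists of a subgraph $H$ and a pair $(\bm{z},\bm{x})$ that satisfies \eqref{I-slack} on $H$, such that the \emph{gap} $g=\rho-\rho^{\ast}$ is nonnegative and $E_{g}\subseteq H$. The initial state is $H=E$, $\bm{x}=0$, $\bm{y}=0$, $\rho=\max_{e}c_{e}$. Since $H$ supports the optimal vertices, every pair that satisfies \eqref{I-slack} on $H$ has a nonnegative gap. Replacing the pair by such a pair with smaller $\rho$ thus gives a state.

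\begin{lemma}\label{L-refine}
Let $K$ be a positive integer of moderate length. There is a fast procedure, called refinement, that takes a state with subgraph $H$ and gap $g$, and either returns $\rho^{\ast}$, or establishes that $g>0$ and returns a state with a subgraph $H'$ such that
$$
H'\subseteq E_{g/(2K)}\subseteq H.
$$
\end{lemma}
\begin{proof}
Consider a system of inequalities $\bm{a}(C)\cdot\bm{z}\leq b(C)$, one for each cycle $C$ of a subgraph, where the $b_{e}$ are integers of moderate length. Lemma~\ref{L-scale} is an oracle for it. By Theorem~\ref{T-GLS}, linear programs over such systems have a fast solution. In particular, with $b=0$ and by duality, we can decide whether a subgraph supports a point of $\mathcal{P}$.

If it does, we can also find the union of the supports of all such points. Delete the arcs that lie on no cycle. Build a circulation $\bar{f}$ with integer values between $1$ and $2m+1$ on the remaining arcs, by closing each arc through an in-tree and an out-tree of its strong component. Look for $\bm{y}$ such that $\bm{t}(\bar{f})\cdot\bm{y}\leq-1$ and $\bm{t}(C)\cdot\bm{y}\leq0$ for all cycles $C$. If there is none, then by Farkas' lemma $-\bm{t}(\bar{f})$ is a nonnegative combination of the $\bm{t}(C)$, and some point of $\mathcal{P}$ uses all remaining arcs. Otherwise, find a potential for the weights $\bm{t}_{e}\cdot\bm{y}$. The arcs with positive slack are used by none of the points, so we delete them and repeat. The span of the $\bm{t}(C)$ loses a dimension each time, which leaves at most $d+1$ repetitions.

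Now we describe the pruning of a state. By binary search among the slacks, find the least $\tau$ such that the arcs of $H$ with $s_{e}\leq\tau$ support a point of $\mathcal{P}$. Formula \eqref{E-gap}, applied to this point and to an optimal vertex, gives $g\leq\tau\leq\kappa g$. If $\tau=0$, return $\rho$. Otherwise, replace $H$ by the union of the supports of the points of $\mathcal{P}$ that use only arcs of $H$ with $s_{e}\leq2\kappa\tau$. A vertex with $c(f)\geq\rho^{\ast}-g$ has $s(f)\leq2g$, and so is one of these points. Conversely, each of these points has $s(f)\leq2\kappa\tau$. Therefore, after pruning,
\begin{equation}
E_{g}\subseteq H\subseteq E_{2\kappa^{2}g}.
\label{I-sandwich}
\end{equation}

To refine a state, first prune it. Put $\eta=\tau/(4\kappa^{3}K)$, and find the integers $b_{e}=\lfloor s_{e}/\eta\rfloor\leq8\kappa^{4}K$ by bisection. Minimize the last coordinate of $\bm{z}'$ subject to $\bm{a}(C)\cdot\bm{z}'\leq b(C)$ for all cycles of $H$. By duality, the minimum is $-\min b(f)$ over the points of $\mathcal{P}$ supported on $H$, which is at most $\min(0,1-g/\eta)$. The vector $\bm{z}+\eta\bm{z}'$ leaves no positive cycle in $H$, so a test completes it to a state with gap at most $\eta\leq g/(4\kappa^{2}K)$. It remains to prune this state and apply \eqref{I-sandwich}.
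\end{proof}

Refinement gains only a moderate number of digits, whereas the values of $\sigma$ at which $E_{\sigma}$ changes may be of about $m$ different orders of magnitude. We pass many of them at once by random choices, whose effect is measured as follows.

\begin{lemma}\label{L-chain}
Fix a subgraph $H$, a function $\Phi$ of a subgraph, and numbers $\gamma,\varepsilon>0$. Suppose that each subgraph $E_{\sigma}\subseteq H$ is assigned an event $\mathcal{E}_{\sigma}$, that these events grow as $\sigma$ decreases, and that $\Phi(H)-\Phi(E_{\sigma})\geq\gamma\Pr\mathcal{E}_{\sigma}$.

Then, outside an event of probability at most $\varepsilon$, we have $\Phi(E_{\sigma})\leq\Phi(H)-\gamma\varepsilon$ for all $\sigma$ such that $\mathcal{E}_{\sigma}$ occurs.
\end{lemma}
\begin{proof}
The events $\mathcal{E}_{\sigma}$ of probability at most $\varepsilon$ form a finite chain. Their union is the exceptional event.
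\end{proof}

\subsection{Levels and Pairs of Walks}

We use the constants
\begin{gather*}
k=\lceil\log_{2}4nD\rceil,
\qquad
\varepsilon=\frac{1}{40k^{2}D},
\qquad
\beta=\frac{1}{48D},
\qquad
\ell=1+\left\lceil\frac{\ln(2n/\varepsilon)}{\beta}\right\rceil,
\\
\beta'=\frac{\varepsilon}{8kD(\ell+1)},
\qquad
R=\ell+\left\lceil\frac{\ln(4nk/\varepsilon)}{\beta'}\right\rceil,
\qquad
r=2R+2.
\end{gather*}
All of them and their reciprocals are moderate.

For a subgraph $F$, let $L(F)\subseteq\mathbb{Q}^{D}$ be the space of the vectors $\bm{a}(f)$, where $f$ is a rational circulation on $F$ with values of any sign. Fix a spanning forest of $F$, disregarding orientation, and integer vectors $\bm{\pi}_{v}$, zero at one node of each tree, such that $\widetilde{\bm{a}}_{e}=\bm{a}_{e}+\bm{\pi}_{u}-\bm{\pi}_{v}$ vanishes on the forest. For $e\in F$, these \emph{reduced vectors} belong to fundamental cycles. They span $L(F)$, and their entries are at most $nU$ in absolute value. Every circulation has $\widetilde{\bm{a}}(f)=\bm{a}(f)$.

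Besides a state, the algorithm keeps subgraphs $F_{0}=\emptyset,F_{1},\ldots,F_{k}$ and the spaces $V_{i}=L(F_{i})$. The subgraphs need not be nested. At \emph{level} $i\geq1$, the arcs of $F_{i-1}$ are called \emph{free}, and reduced vectors are taken with respect to $F_{i-1}$.

For a subgraph $H$, define a graph $G_{i}(H)$ with two nodes $v$ and $\bar{v}$ for each original node. They are joined in both directions by arcs of length $1$. Each arc $e=(u,v)$ of $H$ gives two arcs $(u,v)$ and $(\bar{v},\bar{u})$, which have length $0$ if $e$ is free and length $1$ otherwise. In incidence vectors, they count as $e$ with the signs $+1$ and $-1$, respectively. Since a walk can be retraced through the opposite copies, we have
\begin{equation}
\dist(q,p)\leq\dist(p,q)+2.
\label{I-reverse}
\end{equation}

A \emph{pair} consists of two walks in $G_{i}(H)$ with a common start and a common end. The difference of their incidence vectors is a circulation $f$, and $\bm{a}(f)$ is the vector of the pair. A pair is \emph{short} if both walks have length at most $\ell$. Let $W_{i}(H)$ be the span of $V_{i-1}$ and the vectors of all short pairs.

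To \emph{cut} level $i$ means to draw a partition of $G_{i}(H)$ of rate $\beta$, and to keep in $F_{i}$ only those arcs $(u,v)$ that lie in $H$ and have $u$ and $v$ in one cluster.

\begin{lemma}\label{L-cut}
A cut of level $i$ has the following properties:
\begin{enumerate}
\item With probability at least $1-\varepsilon$, the new space $V_{i}$ is contained in $W_{i}(H)$.
\item If a cycle of $H$ has $h$ arcs that are not free, then the expected number of its arcs between different clusters is at most $24\beta h$.
\end{enumerate}
\end{lemma}
\begin{proof}
With probability at least $1-\varepsilon$, all shifts are at most $\ell-1$. Let $\Pi_{v}$ be a shortest walk to $v$ from its center. For a kept arc $e=(u,v)$, the vector $\bm{a}(\Pi_{u})+\bm{a}_{e}-\bm{a}(\Pi_{v})$ then belongs to a short pair. Summation along a circulation proves the first statement.

No score decreases along a free arc. If $h=0$, all scores are therefore constant on the cycle. Otherwise the cycle consists of $h$ arcs that are not free and $h$ free paths, possibly empty.

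Suppose that an arc $(u,v)$ of the first kind joins different clusters. By \eqref{I-reverse}, the score at $u$ of the center of $v$ is within $4$ of the top. Lemma~\ref{L-partition} bounds the probability of this by $\exp(4\beta)-1\leq8\beta$.

Along a free path, each score increases in integer steps and by at most $2$ in total. A node can become the center only where its score increases, and hence at most twice. Let $j$ nodes have a score within $2$ of the top at the start of the path. Only these can be centers on the path, so the center changes at most $4(j-1)$ times. The expectation of this number is at most $4(\exp(2\beta)-1)\leq16\beta$.
\end{proof}

We cannot afford to examine all short pairs, and sample from a smaller family. Suppose that a partition of the $2n$ nodes into clusters with centers is fixed at level $i$. A pair is \emph{rooted} if both walks start at a center, stay in its cluster, and have length at most $R$. Its \emph{word} lists the start, the end, and the arcs of length $1$ in each walk, both lists being padded with blanks to length $R$. The word has length $r$ over an alphabet of size $O(m)$. It determines the vector of the pair modulo $V_{i-1}$, because the reduced vectors of free arcs lie in $V_{i-1}$.

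Let $\mathcal{F}_{i}(H)$ be the set of the words of rooted pairs in $G_{i}(H)$, with vectors in $\mathbb{Q}^{D}/V_{i-1}$. For a fixed partition, it shrinks with $H$. We call level $i$ \emph{complete} if $V_{i}$ is contained in the span of $V_{i-1}$ and the vectors of the rooted pairs.

\begin{lemma}\label{L-compute}
There is a fast procedure that finds the random basis of $\mathcal{F}_{i}(H)$, and hence decides whether level $i$ is complete.
\end{lemma}
\begin{proof}
It suffices to find, at most $D+1$ times, the word of highest priority whose vector is outside a given space $W\supseteq V_{i-1}$. Delete the arcs between clusters. Define the residue of a walk as the signed sum of its reduced vectors modulo $W$. Arcs of length $0$ do not change it.

Treat the two walks of a pair separately, each with its own variables. For $j=0,\ldots,R$ and each node, keep the two best lists of $j$ arcs with different residues that are realized by walks to this node from its center. Two are enough, since a common continuation adds the same priority and the same residue to all lists.

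To pass from $j$ to $j+1$, extend the stored lists by the arcs of length $1$. Then spread the results along arcs of length $0$ in the order of decreasing priority. A node accepts and forwards a list unless it already holds the same residue or two others. This takes nearly linear time.

Finally, add the variables of the blanks and retain at each node the two best lists with different residues over all $j$. The best word with this end whose walks have different residues is among the four combinations. Add the variables of the start and the end, and take the best node.
\end{proof}

\subsection{Evaluation of the Parameters}

The next lemma guesses $\bm{z}$ on the assumption that the sampled pairs can be formed from arcs with no slack at the optimum.

\begin{lemma}\label{L-guess}
Suppose that $H$ is the subgraph of a state, $L(H)\subseteq V_{k}$, all levels are complete, and a basis of each $\mathcal{F}_{i}(H)$ is given.

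Then a fast procedure finds a pair $(\bm{z},\bm{x})$ that satisfies \eqref{I-slack} on $H$ and has the following property. Whenever $E_{\sigma}\subseteq H$ and the basis of every level $i$ is contained in $\mathcal{F}_{i}(E_{\sigma})$, the gap of the pair is at most $K\sigma$. Here
$$
K=3kK_{0}^{k},
\qquad
K_{0}=6\kappa rnD(DrnU)^{D}.
$$
\end{lemma}
\begin{proof}
We construct linear functions $\zeta_{i}\colon V_{i}\to\mathbb{R}$, starting with $\zeta_{0}=0$. Given $\zeta_{i-1}$, apply Lemma~\ref{L-scale} to the weights $w_{e}=c_{e}+\zeta_{i-1}(\widetilde{\bm{a}}_{e})$ on $F_{i-1}\cap H$, which gives a number $\delta$ and a potential.

Take a word in the basis of level $i$. It specifies its two walks up to at most $r$ stretches of length $0$ with known ends. Each stretch follows a walk in $F_{i-1}\cap H$, either forward or backward. Fill it with a heaviest path of $F_{i-1}\cap H$ for the weights $w_{e}-\delta$; this path need not stay in the cluster. The result is an integer circulation $f$ with $\sum_{e}|f_{e}|\leq rn$, and $\bm{a}(f)$ is the vector of the word modulo $V_{i-1}$.

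The vectors $\bm{a}(f)$ obtained from the basis are independent modulo $V_{i-1}$. Extend $\zeta_{i-1}$ linearly by giving each $\bm{a}(f)$ the value $-c(f)$. As the level is complete, the domain of the extension contains $V_{i}$. Let $\zeta_{i}$ be its restriction to $V_{i}$.

At the end, choose $\bm{z}'=(\bm{y}',\rho')$ with $\bm{z}'\cdot\bm{v}=\zeta_{k}(\bm{v})$ on $V_{k}$. Apply Lemma~\ref{L-scale} to the weights $c_{e}+\bm{a}_{e}\cdot\bm{z}'$ on $H$, and let $\delta'$ be the number it gives. Return $\bm{z}=(\bm{y}',\rho'+\delta')$ together with the potential.

To estimate the gap, fix an optimal solution of \eqref{I-slack} with vector $\bm{z}^{\ast}$ and slacks $s^{\ast}$. Let $\Delta_{i}$ be the maximum of $|\zeta_{i}(\bm{v})-\bm{z}^{\ast}\cdot\bm{v}|$ over the integer vectors $\bm{v}\in V_{i}$ with entries at most $rnU$ in absolute value. Then $\Delta_{0}=0$.

At level $i$, the weights $w_{e}$ differ by at most $\Delta_{i-1}$ from the weights $c_{e}+\widetilde{\bm{a}}_{e}\cdot\bm{z}^{\ast}$. The latter have no positive cycle, so $\delta\leq2\Delta_{i-1}$. Their sum along a path $\Pi$ is $-s^{\ast}(\Pi)$ plus a term that depends only on the ends. By assumption, each stretch can be filled with a path in $F_{i-1}\cap E_{\sigma}$. Comparing with that path and using \eqref{I-tight}, we see that the chosen path satisfies
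$$
0\leq s^{\ast}(\Pi)\leq(n-1)(\kappa\sigma+6\Delta_{i-1}).
$$
The original arcs listed in the word lie in $E_{\sigma}$ as well. Therefore,
$$
|c(f)+\bm{a}(f)\cdot\bm{z}^{\ast}|=|s^{\ast}(f)|\leq rn(\kappa\sigma+6\Delta_{i-1}).
$$

The domain of the extension has a basis that consists of reduced vectors of free arcs and the vectors $\bm{a}(f)$. By Cramer's rule, the vectors in the definition of $\Delta_{i}$ have coordinates at most $(DrnU)^{D}$ in absolute value in this basis. It follows that $\Delta_{i}\leq K_{0}(\sigma+\Delta_{i-1})$, and so $\Delta_{k}\leq kK_{0}^{k}\sigma$.

Since $L(H)\subseteq V_{k}$, every cycle of $H$ has $c(C)+\bm{a}(C)\cdot\bm{z}'\leq\Delta_{k}$, whence $\delta'\leq2\Delta_{k}$. Since $H$ supports a vertex of $\mathcal{P}$, the vector $(0,\ldots,0,1)$ lies in $L(H)$, whence $|\rho'-\rho^{\ast}|\leq\Delta_{k}$. The gap is thus at most $3\Delta_{k}\leq K\sigma$.
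\end{proof}

\subsection{The Algorithm}

All refinements use the number $K$ of Lemma~\ref{L-guess}, which has moderate length. Put
$$
\Phi_{0}=kD(1+\ln2n)/\beta',
\qquad
N=\lceil4\Phi_{0}/\varepsilon\rceil.
$$

Start with the initial state and $F_{1}=\cdots=F_{k}=E$. The algorithm stops as soon as a refinement returns $\rho^{\ast}$. Until then, it performs epochs, which are built from trials and rounds.

\begin{description}
\item[Round.] Draw new random bases at all levels, and apply Lemma~\ref{L-guess}. Replace the pair $(\bm{z},\bm{x})$ of the state by the result if this reduces $\rho$. Refine the state.
\item[Trial.] At every level $i$, draw a partition of $G_{i}(H)$ of rate $\beta'$, and keep it throughout the trial. Perform rounds as long as all levels are complete. Then mark one level that is not complete, and refine the state.
\item[Epoch.] Perform trials until some level has been marked $N$ times in this epoch. Cut that level, using a new partition, and refine the state. Abort if the cut has not reduced the dimension of the space $V_{i}$ of that level, or if now $L(H)\not\subseteq V_{k}$.
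\end{description}

\begin{proof}[Proof of Theorem~\ref{T-radius}]
Any value that is returned is correct by Lemma~\ref{L-refine}. We show that a run is fast and aborts with probability at most $1/2$. Restarting after an abort then proves the theorem.

\emph{The cost of a run.} The spaces $V_{i}$ only shrink, and a level with $V_{i}=0$ is always complete. Hence each level is cut at most $D$ times. There are at most $kD+1$ epochs, each with at most $kN$ trials. It remains to count the rounds in one trial.

For subgraphs $H'$, put $\Psi(H')=\sum_{i}\Psi(\mathcal{F}_{i}(H'))$. During the trial, this is a fixed, monotone, nonnegative and moderate function. Consider a round that starts with $H$. Let $\mathcal{E}_{\sigma}$ be the event that the basis of some level $i$ is not contained in $\mathcal{F}_{i}(E_{\sigma})$. By Lemma~\ref{L-basis}, Lemma~\ref{L-chain} applies to $\Psi$ with $\gamma=1/(3rD)$.

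Suppose that the algorithm does not stop in this round. Let $g>0$ be the gap just before the refinement, and put $\sigma=g/(2K)$. The event $\mathcal{E}_{\sigma}$ has occurred, for otherwise Lemma~\ref{L-guess} would give $g\leq K\sigma=g/2$. The refined subgraph is contained in $E_{\sigma}$. Thus, with conditional probability at least $1/2$, a round either stops the algorithm or reduces $\Psi$ by at least $1/(6rD)$. The expected number of rounds is therefore moderate.

\emph{The first reason to abort.} Consider an epoch that starts with a subgraph $H^{0}$. The subgraphs $F_{i}$ do not change until its cut. At each level $i$, choose at most $D$ short pairs so that, for every $E_{\sigma}\subseteq H^{0}$, those of them that lie in $G_{i}(E_{\sigma})$ span $W_{i}(E_{\sigma})$ modulo $V_{i-1}$. This is done by extending a basis along the chain. We call them reference pairs; they serve only the analysis. Let
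$$
\Phi(H')=\sum\Phi_{p}(G_{i}(H')),
$$
where the sum is over all levels $i$ and the starts $p$ of their reference pairs, and the rate is $\beta'$. By Lemma~\ref{L-partition}, this function is monotone and lies between $0$ and $\Phi_{0}$.

Consider a trial that starts with $H$. Call it regular if all its shifts are at most $R-\ell$, and the center leads by more than $2\ell+2$ at the start of every reference pair. By Lemma~\ref{L-partition}, the trial is irregular with probability at most
$$
2nk\exp(-\beta'(R-\ell))+kD\bigl(\exp(\beta'(2\ell+2))-1\bigr)\leq\varepsilon.
$$
In a regular trial, \eqref{I-reverse} shows that each reference pair that lies in $G_{i}(H)$ lies in one cluster.

Now let $\mathcal{E}_{\sigma}$ be the event that, for some reference pair of some level $i$, the distance to its start from the center of that start is greater in $G_{i}(E_{\sigma})$ than in $G_{i}(H)$. By Lemma~\ref{L-partition}, Lemma~\ref{L-chain} applies to $\Phi$ with $\gamma=1/2$. Call the trial bad if it is irregular or the exceptional event of that lemma occurs. The conditional probability of a bad trial is at most $2\varepsilon$.

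Suppose that a trial is not bad and marks level $i$ when the subgraph is $H'$. Its last refinement gives $H''\subseteq E_{\sigma}\subseteq H'$ for some $\sigma$. We claim that
\begin{equation}
V_{i}\subseteq W_{i}(H'')
\quad\text{implies}\quad
\Phi(H'')\leq\Phi(H)-\varepsilon/2.
\label{I-drop}
\end{equation}
It is enough to show that $\mathcal{E}_{\sigma}$ has occurred. Suppose it has not, and take a reference pair in $G_{i}(E_{\sigma})$. A shortest walk to its start from the center in $G_{i}(E_{\sigma})$ is also shortest in $G_{i}(H)$. It therefore stays in the cluster and has length at most $R-\ell$. Prefixing it to both walks gives a rooted pair in $G_{i}(H')$ with the same vector. Together with $V_{i-1}$, these vectors span $W_{i}(E_{\sigma})\supseteq W_{i}(H'')\supseteq V_{i}$. Then level $i$ was complete when it was marked, a contradiction.

Let $i$ be the level that is cut, and suppose that $V_{i}\subseteq W_{i}(H)$ at the time of the cut. This inclusion then held throughout the epoch. By \eqref{I-drop}, at most $2\Phi_{0}/\varepsilon\leq N/2$ of the $N$ trials that marked $i$ were not bad. The expected number of bad trials in the epoch is at most $2\varepsilon kN$. By Markov's inequality, our supposition has probability at most $4k\varepsilon$.

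If instead $V_{i}\not\subseteq W_{i}(H)$, then by Lemma~\ref{L-cut} the cut reduces the dimension with probability at least $1-\varepsilon$. Over all epochs, the first reason to abort has probability at most $(kD+1)\cdot5k\varepsilon\leq1/4$.

\emph{The second reason to abort.} Every $E_{\sigma}$ carries a positive circulation, so $L(E_{\sigma})$ is spanned by the vectors of its cycles. Choose at most $D$ cycles so that, for every $\sigma$, those contained in $E_{\sigma}$ span $L(E_{\sigma})$. This choice depends only on the input.

For one of these cycles $C$, let $h_{i}$ be the number of its arcs outside $F_{i}$ at the last moment of the run when $C\subseteq H$. Up to that moment, $F_{i}$ loses an arc of $C$ only when a cut puts its ends in different clusters. Level $i$ is cut at most $D$ times, and the partition of each cut is drawn after the decision to cut. The number of arcs of $C$ outside $F_{i-1}$ never decreases. Hence Lemma~\ref{L-cut} gives
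$$
\mathsf{E}h_{i}\leq24\beta D\,\mathsf{E}h_{i-1}=\mathsf{E}h_{i-1}/2,
\qquad
h_{0}\leq n.
$$
With probability at least $1-Dn2^{-k}\geq3/4$, all chosen cycles therefore have $h_{k}=0$.

Assume this, and consider the end of an epoch. The refined subgraph $H$ is contained in some $E_{\sigma}$, which in turn was contained in the subgraph at the time of the cut. The chosen cycles in $E_{\sigma}$ thus lie in $F_{k}$. It follows that $L(H)\subseteq L(E_{\sigma})\subseteq V_{k}$, and the second reason does not arise.
\end{proof}

\section{A Constrained Extremal Problem}

We return to problem \eqref{P-main}, derive its solution from Theorem~\ref{T-radius}, and then consider particular cases. The statements are in tropical notation.

\subsection{The Main Result}

\begin{theorem}\label{T-main}
Suppose that $\varphi\neq\mathbb{0}$ and the entries of the $n\times n$ matrix $M$ are tropical polynomials in $d$ parameters. Let them have at most $m$ monomials in all, where $m\geq\max(n,2)$, with real coefficients and with integer exponents of absolute value at most $U$.

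Then there is a randomized algorithm that finds an optimal pair $(\bm{\theta},\bm{x})$ in problem \eqref{P-main}, or establishes that the problem is infeasible or unbounded, and the following statements hold:
\begin{enumerate}
\item The algorithm makes no errors. In expectation, it solves $(d+\log mU)^{O(1)}$ inequalities $A\bm{x}\leq\bm{x}$ with numerical matrices that have $O(m)$ nonzero entries, and performs $m(d+\log mU)^{O(1)}$ other operations.
\item If these inequalities are solved by Theorem~\ref{T-Hair}, then the correct answer is obtained with high probability in
$$
(d+\log U)^{O(1)}m^{1+o(1)}
$$
operations.
\end{enumerate}
\end{theorem}
\begin{proof}
Introduce a parameter $\theta_{0}$, and add $\mathbb{1}\oplus\theta_{0}^{-1}\varphi(\bm{\theta})$ to the first diagonal entry of $M$. The problem becomes that of minimizing $\theta_{0}$ under the new inequality.

We pass to conventional notation, with $\bm{y}=(\theta_{0},\ldots,\theta_{d})$. Each monomial in the entry $(u,v)$ gives an arc $e=(u,v)$ of weight $c_{e}+\bm{t}_{e}\cdot\bm{y}$. One arc is a loop of weight $0$, and by repeating it we may assume that there are exactly $m+1$ arcs. Thus $\lambda(\bm{y})\geq0$, and $\bm{y}$ is feasible if and only if $\lambda(\bm{y})=0$. Theorem~\ref{T-radius} decides whether such $\bm{y}$ exists. Suppose that it does, and put $\Gamma=(m+1)((m+1)U)^{d+1}$. We claim that, for each $j$,
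\begin{equation}
\inf\{y_{j}\mid\lambda(\bm{y})=0\}=\inf_{\bm{y}}\,(y_{j}+\Gamma\lambda(\bm{y})).
\label{E-penalty}
\end{equation}

The right side is at most the left side. If the left side is finite, then by duality it equals $c(f)$ for a vertex $f$ of the polyhedron of nonnegative circulations with $\bm{t}(f)=-\bm{e}_{j}$, where $\bm{e}_{j}$ is a unit vector. The bound on subdeterminants and Cramer's rule give $\sum_{e}f_{e}\leq\Gamma$. Decomposing $f$ into cycles, we obtain, for all $\bm{y}$,
$$
c(f)-y_{j}=\sum_{e}f_{e}(c_{e}+\bm{t}_{e}\cdot\bm{y})\leq\Gamma\lambda(\bm{y}),
$$
which proves \eqref{E-penalty}.

The function on the right of \eqref{E-penalty} is the spectral radius for the data $\Gamma c_{e}$ and $\Gamma\bm{t}_{e}+\bm{e}_{j}$. The new exponents have moderate length, so Theorem~\ref{T-radius} gives a fast procedure for the least feasible value of $y_{j}$. The greatest value is found in the same way.

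Find the least $y_{0}$. If it is $-\infty$, the problem is unbounded. Otherwise substitute it into the weights, and treat $y_{1},\ldots,y_{d}$ in turn. For each, find its interval of feasible values and substitute a finite end of the interval, or zero if there is none. One last test gives $\bm{x}$. This proves the first statement.

For the second, interrupt the algorithm when it exceeds a fixed multiple of the bounds on its expected cost, and run it $O(\log m)$ times. Repeat each test often enough for all answers to be correct with high probability.
\end{proof}

If the tests return weights of paths, then all real numbers in such an interrupted run are linear forms in the input coefficients with rational multipliers of moderate length. Indeed, the run consists of a moderate number of successive tests, path computations and rational linear transformations, each of which adds moderately to this length. For rational input, the reduction therefore uses numbers of polynomial size.

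As a consequence, the problem of \cite{Krivulin2012} can be solved with any number of criteria.

\begin{corollary}\label{C-criteria}
Suppose that the matrices $A_{1},\ldots,A_{d}$ have nonzero spectral radii, $\Tr(B)\leq\mathbb{1}$, and $\varphi\neq\mathbb{0}$ is a tropical polynomial with exponents between $0$ and $U$. Let $m\geq n$ bound the total number of monomials and nonzero entries.

Then the problem
\begin{equation}
\begin{split}
\min\ \varphi(\bm{x}^{-}A_{1}\bm{x},\ldots,\bm{x}^{-}A_{d}\bm{x}),
\\
B\bm{x}\leq\bm{x}
\end{split}
\label{P-criteria}
\end{equation}
is solved with high probability in $(d+\log U)^{O(1)}m^{1+o(1)}$ operations. The algorithm returns $\bm{\theta}$ such that all vectors
\begin{equation}
\bm{x}=(\theta_{1}^{-1}A_{1}\oplus\cdots\oplus\theta_{d}^{-1}A_{d}\oplus B)^{\ast}\bm{u}
\label{E-solutions}
\end{equation}
with regular $\bm{u}$ are optimal, and each of them is then evaluated in $O(m\log m)$ operations. The same bounds hold for the lexicographic minimization of the $d$ criteria, in which case \eqref{E-solutions} gives all solutions.
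\end{corollary}
\begin{proof}
As in \cite{Krivulin2012}, the inequalities $\bm{x}^{-}A_{j}\bm{x}\leq\theta_{j}$ and $B\bm{x}\leq\bm{x}$ are together equivalent to $M(\bm{\theta})\bm{x}\leq\bm{x}$, where $M(\bm{\theta})$ is the matrix in parentheses in \eqref{E-solutions}. This inequality is feasible, and it bounds each $\theta_{j}$ from below by the spectral radius of $A_{j}$. Since $\varphi$ is monotone, it remains to apply Theorems~\ref{T-main} and~\ref{T-star}. One solution is a potential, so $M(\bm{\theta})^{\ast}\bm{u}$ takes one run of Dijkstra's algorithm.

For the lexicographic problem, take $\varphi=\mathbb{1}$ and choose the left end of each interval in the proof of Theorem~\ref{T-main}.
\end{proof}

For $d=1$ and $\varphi=\theta_{1}$, the corollary evaluates the trace formula of \cite{Krivulin2012} in $n^{2+o(1)}$ operations. For dense matrices, the bound remains $n^{2+o(1)}$ as long as $d+\log U=n^{o(1)}$ and $\varphi$ has at most $n^{2}$ monomials. This is the size of the input up to the factor $n^{o(1)}$.

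\subsection{Illustrative Example}

The example shows the form of the solution. Consider problem \eqref{P-criteria} with $\varphi=\theta_{1}\theta_{2}^{2}$ and
$$
A_{1}=\left(\begin{array}{rr}0&-3\\-5&-2\end{array}\right),
\quad
A_{2}=\left(\begin{array}{rr}1&\mathbb{0}\\7&0\end{array}\right),
\quad
B=\left(\begin{array}{rr}0&-8\\5&-3\end{array}\right),
$$
where $A_{1}$ and $B$ are taken from \cite{Krivulin2012}.

The entry $-3$ of $A_{1}$ and the entry $7$ of $A_{2}$ form a cycle, which requires $\theta_{1}\theta_{2}\geq4$. The first loop of $A_{2}$ requires $\theta_{2}\geq1$. The product of these inequalities is $\varphi\geq5$. As in Lemma~\ref{L-guess}, we take both cycles to have no slack, and obtain $\theta_{1}=3$ and $\theta_{2}=1$. Then
$$
M(\bm{\theta})=\left(\begin{array}{rr}0&-6\\6&-1\end{array}\right),
\qquad
\Tr(M(\bm{\theta}))=\mathbb{1},
\qquad
M(\bm{\theta})^{\ast}=\left(\begin{array}{rr}0&-6\\6&0\end{array}\right).
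$$

The guess is feasible, so the minimum is $5$, and no other $\bm{\theta}$ attains it. The second column of the last matrix is a multiple of the first. The solutions are therefore exactly the vectors
$$
\bm{x}=\left(\begin{array}{c}0\\6\end{array}\right)u,
\qquad
u\in\mathbb{R}.
$$

\end{document}
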